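# When Is Greed Good? Greedy Guidance Is Asymptotically Exact Precisely on Rectifiable Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Posterior guidance replaces the Jacobian of a generative flow by the Jacobian of a single denoising step. Blasingame and Liu (2025) interpreted this as a greedy form of end-to-end guidance and bounded the difference by a truncation error. Their bounds are informative only when the flow stays regular up to the data endpoint. We determine exactly when the two Jacobians agree at low noise. For an arbitrary data distribution and almost every sampling trajectory, their difference tends to zero *if and only if* the distribution has a tangent plane at the generated sample. In that case both converge to the projection onto this plane. No smoothness, moment or curvature assumption is needed. On smooth manifolds we obtain the sharp rate, which is quadratic in the noise level. We also exhibit one distribution on which higher-order and multi-step Runge–Kutta schemes all fail.

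## 1 Introduction

Training-free guidance steers a pretrained flow or diffusion model with the gradient of a loss on clean samples. *End-to-end guidance* differentiates the loss through the remaining ODE solve (Ben-Hamu et al., 2024). *Posterior guidance* differentiates it through the posterior mean, at the cost of one model evaluation (Chung et al., 2023). Blasingame and Liu (2025) showed that the second is a greedy, one-step version of the first, and compared the two by Taylor expansion.

The greedy step ends at zero noise, where the vector field is singular for any data of lower dimension. Infinitely many scales lie between the current noise level and zero, and each contributes to the ideal gradient. Whether these contributions can be ignored depends on the geometry of the data.

> **Key insight.** On rectifiable data the contributions of the unresolved scales cancel like martingale increments. Conversely, if they are negligible, then the posterior covariance converges to a projection, which forces the data to be rectifiable.

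**Contributions.** We replace the truncation bound of Blasingame and Liu by a necessary and sufficient condition that applies to every distribution (Theorem 4.1). We give the sharp rate on smooth manifolds (Proposition 4.2). We then treat schemes beyond Euler (Proposition 5.1).

## 2 Preliminaries

Let $X_1\sim q$ and $X_0\sim N(0,I)$ be independent in $\mathbb R^d$, where $q$ is any Borel probability measure. Consider the path $X_t=\alpha_tX_1+\sigma_tX_0$. The schedule is smooth, with $\alpha_0=\sigma_1=0$, $\alpha_1=\sigma_0=1$, and $\dot\alpha_t>0>\dot\sigma_t$ on $(0,1)$. Put $\gamma_t=\alpha_t/\sigma_t$.

As in Blasingame and Liu (2025), the model is exact. Its target prediction is $x_{1|t}(x)=\mathbb E[X_1\mid X_t=x]$, and its flow is $\Phi_{t,t'}$. "Almost every trajectory" refers to the law under which $x_t$ is distributed as $X_t$ for $0<t<1$. The sample $x_1=\lim_{t\to1}x_t=:\Phi_{t,1}(x_t)$ exists almost surely and has law $q$ (Appendix B).

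**Definition 2.1.** The measure $q$ has a *tangent plane* $V$ of dimension $k\in\{0,\dots,d\}$ at $x$ if $r^{-k}q(x+r\,\cdot)\to c\,\mathcal H^k|_V$ vaguely as $r\to0$, for some $c\in(0,\infty)$. Let $\mathcal R_k$ be the set of such points and $\mathcal R=\bigcup_k\mathcal R_k$. We call $q$ *rectifiable* if $q(\mathcal R)=1$.

A measure is *$k$-rectifiable* if it is absolutely continuous with respect to Hausdorff measure $\mathcal H^k$ and is carried by countably many Lipschitz, or equivalently $C^1$, graphs of dimension $k$. We use two classical facts. They follow from Ambrosio et al. (2000, Theorem 2.83) and the Besicovitch differentiation theorem.

- **(R1)** The measure $q|_{\mathcal R_k}$ is $k$-rectifiable. On a $k$-dimensional $C^1$ graph, the tangent planes of $q$ and of the graph agree $q|_{\mathcal R_k}$-almost everywhere.
- **(R2)** If $q|_E$ is $k$-rectifiable, then $q(E\setminus\mathcal R_k)=0$.

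## 3 An overview of the gradient gap

For a loss $\mathcal L\in C^1(\mathbb R^d)$, the ideal gradient is $\nabla\Phi_{t,1}^\top\nabla\mathcal L(\Phi_{t,1})$ and the greedy gradient is $\nabla x_{1|t}^\top\nabla\mathcal L(x_{1|t})$. Blasingame and Liu (2025, Theorem 5.3) state that
$$\|\nabla\Phi_{t,1}(x)-\nabla x_{1|t}(x)\|=O(h^2),\qquad h=\gamma_1-\gamma_t .$$
Since $\sigma_1=0$, this $h$ is infinite. Their Theorem 6.1 uses $h=1-t$ instead, but needs a vector field that is regular on the closed time interval. That forces $q$ to have a positive density on all of $\mathbb R^d$.

For general $q$, even the existence of the ideal Jacobian requires proof. We therefore compare with the Jacobians obtained by backpropagating through a solve stopped at $t'<1$:
$$\operatorname{gap}(t)=\limsup_{t'\to1}\big\|\nabla\Phi_{t,t'}(x_t)-\nabla x_{1|t}(x_t)\big\|\in[0,\infty].$$

## 4 When is greed good?

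**Theorem 4.1 (Gradient versus greedy guidance for arbitrary data).** *Let $q$ be any probability measure on $\mathbb R^d$. For almost every trajectory the following holds.*

*(i) Suppose $q$ has a tangent plane at $x_1$, with orthogonal projection $P$. Then for every $t\in(0,1)$ the limit $\nabla\Phi_{t,1}(x_t):=\lim_{t'\to1}\nabla\Phi_{t,t'}(x_t)$ exists and is the approximate derivative of $\Phi_{t,1}$ at $x_t$. Moreover,*
$$\lim_{t\to1}\nabla\Phi_{t,1}(x_t)=\lim_{t\to1}\nabla x_{1|t}(x_t)=P .$$

*(ii) If $q$ has no tangent plane at $x_1$, then $\limsup_{t\to1}\operatorname{gap}(t)>0$.*

*In particular, $\mathbb P(\operatorname{gap}(t)\to0)=q(\mathcal R)$.*

An approximate derivative is a derivative along a set of Lebesgue density one.

**Remark 4.1.** In case (i), both guidance gradients converge to $P\nabla\mathcal L(x_1)$ for every $\mathcal L\in C^1$. Unless this limit vanishes, the greedy direction is therefore a descent direction for the end-to-end loss at all late times.

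**Remark 4.2.** Case (i) covers every density, however rough, every discrete law, every density on a Lipschitz submanifold, and all countable mixtures of these. The components may intersect and have different dimensions. Case (ii) covers, for example, every singular continuous law on the line.

*Proof sketch.* For (i), the product of the greedy and ideal Jacobians changes at a rate that vanishes on flat data. On rectifiable data this rate is square integrable over scales, which alone is not enough. We show that, up to an integrable error, it is a singular integral, and approximate that integral by a martingale. For (ii), a vanishing gap gives logistic inequalities for the singular values of the ideal Jacobian, so the greedy Jacobian tends to a projection. All blow-ups of $q$ are then planes with exponential densities, and a packing argument shows that these densities are constant. Appendices C and D contain the full proofs.

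### 4.1 The rate on smooth manifolds

With smoothness, a quadratic bound holds with the noise level $1/\gamma_t$ as the step size.

**Proposition 4.2 (Sharp rate).** *Let $q$ have a smooth positive density on a compact smooth submanifold without boundary. There is a neighbourhood $U$ of it such that, as $t\to1$,*
$$\sup_{x\in\alpha_tU}\Big(|\Phi_{t,1}(x)-x_{1|t}(x)|+\|\nabla\Phi_{t,1}(x)-\nabla x_{1|t}(x)\|\Big)=O(\gamma_t^{-2}).$$
*For the uniform law on the unit circle, both terms have exactly this order.*

## 5 Beyond Euler

Can a more accurate step repair the failure? From now on we use
$$s=\log\gamma_t,\qquad \varepsilon=\varepsilon_s=e^{-s},\qquad y=x/\alpha_t,\qquad D_s(y)=x_{1|t}(x),\qquad z_s(y)=\frac{y-D_s(y)}{\varepsilon}.$$
The flow becomes $dy/d\varepsilon=z$. A *lookahead scheme* is one explicit Runge–Kutta step for this equation from $\varepsilon$ to $0$. Its tableau is fixed, its weights sum to one, and its nodes satisfy $c_i=\sum_ja_{ij}<1$. Examples are the greedy step, the midpoint rule, and any fixed number of equal Euler steps.

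**Proposition 5.1 (Lookahead schemes).** *(a) In case (i) of Theorem 4.1, the Jacobian of every lookahead scheme tends to $P$.*

*(b) There is a law $q$ on $[0,1]$ such that $\nabla\Phi_{t,1}=0$ almost everywhere for each $t\in(0,1)$, while the Jacobian of every lookahead scheme tends to $1$ in probability.*

## 6 Conclusion

Greedy and end-to-end guidance agree at low noise exactly on the rectifiable part of the data. Smoothness governs the speed of agreement, and rectifiability governs whether it occurs. Without rectifiability, a higher order or a larger fixed number of steps need not help.

## Organization of the appendix

Appendix A covers earlier work, and Appendix B collects identities for the flow. Appendices C and D prove the two halves of Theorem 4.1. Appendix E proves the propositions, and Appendix F states limitations.

## A Related works

**Posterior and end-to-end guidance.** Ben-Hamu et al. (2024) express the ideal Jacobian as a time-ordered exponential of posterior covariances. The comparison studied here is due to Blasingame and Liu (2025). Huang et al. (2026) derive posterior guidance as a one-step approximation of flow-map guidance. They also show that, on a smooth manifold, the ideal gradient discards normal components.

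**The data endpoint.** Kim and Milman (2012) bound the Jacobian of heat-flow transport under convexity assumptions. Wan et al. (2025) prove convergence of trajectories for a class of data that includes manifolds. Liu et al. (2026) expand the denoiser and its Jacobian near a smooth manifold, and Brosse and Dalalyan (2026) treat boundaries and corners. Zhang (2026) obtains a sharp quadratic Wasserstein error for the last denoising step on closed smooth manifolds, and constructs higher-order terminal maps. Proposition 4.2 is a Jacobian counterpart of these smooth results. We know of no earlier comparison of the two Jacobians for general rectifiable data, nor of a converse.

**Techniques.** Lemma C.1 combines the martingale approximation of Gordin (1969) with the stochastic-flow viewpoint of Kunita (1990). It is related in spirit to the estimates of Do et al. (2012). Moving mass onto a graph and then applying a Calderón–Zygmund decomposition follows Tolsa (2015). Our square function is of the type introduced by Dorronsoro (1985). Following blow-ups across scales goes back to Preiss (1987).

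## B Additional details on the flow

Dots now denote derivatives in $s$, and $P^\perp=I-P$. Let $p_s$ be the density of $X_1+\varepsilon X_0$, and put
$$\mathcal Z(y,\varepsilon)=\int e^{-|x-y|^2/2\varepsilon^2}q(dx).$$
Under the posterior at $y$, let $\Xi=(X_1-D_s(y))/\varepsilon$. Tweedie's formulas give $z_s=-\varepsilon\nabla\log p_s$ and $A_s:=\nabla D_s=\operatorname{Cov}\Xi\succeq0$. A trajectory and its Jacobian $J_{s,s'}=\partial y_{s'}/\partial y_s$ satisfy
$$\dot y_s=D_s(y_s)-y_s=-\varepsilon z_s,\qquad \partial_{s'}J_{s,s'}=(A_{s'}-I)J_{s,s'},\qquad \partial_sJ_{s,s'}=J_{s,s'}(I-A_s).$$
Here $A_s$ and $z_s$ are evaluated at $y_s$. Since $\nabla x_{1|t}=A_s/\alpha_t$ and $\nabla\Phi_{t,t'}=(\alpha_{t'}/\alpha_t)J_{s,s'}$, it suffices to study $A$ and $J$.

Jensen's inequality gives $|z_s(y)|^2\le-2\log\mathcal Z(y,\varepsilon)$. The field therefore grows at most linearly, and the flow is global in $s$. The heat equation gives
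$$\tfrac d{ds}\log p_s(y_s)=d-\operatorname{tr}A_s=-\tfrac d{ds}\log\det J_{0,s},\tag{1}$$
so the flow transports the laws $p_s$. Hence $\mathbb E|z_s|\le\sqrt d$ and $\mathbb E\int_s^\infty|\dot y|\le\sqrt d\,\varepsilon$. The sample $x_1=\lim y_s$ thus exists and has law $q$. By Fatou's lemma,
$$\liminf_{s\to\infty}|y_s-x_1|/\varepsilon<\infty\quad\text{almost surely.}\tag{2}$$

Along a trajectory, the log-weight $-|X_1-y_s|^2/2\varepsilon^2$ has derivative $-(|\Xi|^2-z\cdot\Xi)$. Differentiating posterior expectations gives
$$\begin{aligned}\dot z&=b:=\operatorname{Cov}(\Xi,\,|\Xi|^2-z\cdot\Xi),\\ \dot A+A^2-A&=B:=A+A^2-\operatorname{Cov}(\Xi\Xi^\top,\,|\Xi|^2-z\cdot\Xi).\end{aligned}\tag{3}$$
The pair $(b,B)$ is a function $\mathcal F$ of the moments of $(x-y)/\varepsilon$, up to order four, under $e^{-|x-y|^2/2\varepsilon^2}q(dx)$. This function is homogeneous of degree zero, and smooth where the zeroth moment is positive. It vanishes when $q$ is replaced by a multiple of $\mathcal H^k$ on an affine plane, because then $\Xi\sim N(0,P)$ and $z\cdot\Xi=0$.

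At $x\in\mathcal R_k$ we have $q(B(x,r))\le C_xr^k$ for all $r$. The convergence in Definition 2.1 therefore extends to test functions with Gaussian decay. Locally uniformly in $w$, with all $w$-derivatives,
$$z_s(x+\varepsilon w)\to P^\perp w,\qquad A_s(x+\varepsilon w)\to P.\tag{4}$$

## C Proof of Theorem 4.1(i)

By (R1) and a rigid motion, we may fix $k$ and one graph $\Gamma=\chi(\mathbb R^k)$, where $\chi(u)=(u,\phi(u))$ and $\phi\in C^1_c$. We consider samples in $\Gamma\cap\mathcal R_k$. Lebesgue-null sets of $u$ are negligible there. Write $\operatorname{pr}$ for the projection onto $\mathbb R^k$, and $\langle v\rangle=(1+|v|^2)^{1/2}$. When $k=0$, the space $\mathbb R^0$ is a point of unit mass, and below $f=1$ and $\xi=0$.

### C.1 Equations driven by singular integrals

Call a field on $\mathbb R^N$, depending on a parameter $u\in\mathbb R^k$, *admissible* if
$$\xi_s(\theta)=\int\kappa(\theta,v)F(u+e^{-s}v)\,dv,$$
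where $F\in L^2(\mathbb R^k)$ is vector valued, $\kappa$ is a matrix-valued Schwartz function of $(\theta,v)$, and $\int\kappa(\theta,v)\,dv=0$.

**Lemma C.1.** *Let $\xi$ be admissible. For almost every $u$ and every $\delta>0$ there is $s_0$ such that every absolutely continuous path on an interval $[s,s']\subset[s_0,\infty)$ satisfies*
$$|\theta_{s'}-\theta_s|\le\delta+4\int_s^{s'}|\dot\theta_\tau-\xi_\tau(\theta_\tau)|\,d\tau.$$

*Proof.* Fix an integer $\ell>N/2+1$. Let $\|\cdot\|$ be the norm of the Sobolev space $H^{2\ell+4}(\mathbb R^N;\mathbb R^N)$, which controls $\ell+4$ derivatives uniformly. Let $\|\cdot\|_2$ be the corresponding $L^2(du)$ norm.

*Step 1: a martingale approximation.* For $i\ge0$ put $I_i=[i\log2,(i+1)\log2]$ and $\zeta_i=\int_{I_i}\xi_s\,ds$. The Fourier transform in $v$ satisfies $\|\hat\kappa(\cdot,\eta)\|\le C\min(|\eta|,|\eta|^{-2})$. Plancherel's theorem gives $\int_0^\infty\|\xi_s\|_2^2\,ds<\infty$. The numbers
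$$\beta_i^2=\int\min(2^{-i}|\eta|,\,2^i/|\eta|)\,|\hat F(\eta)|^2d\eta$$
are also summable.

Let $E_n$ average over dyadic cubes of side $2^{-n}$. Poincaré's inequality gives $\|\zeta_i-E_n\zeta_i\|_2\le C2^{i-n}\beta_i$. A step function $S=E_nS$ satisfies
$$\|S(\cdot+v)-S\|_2^2\le C\min(1,2^n|v|)\|S\|_2^2,$$
so $\|S\|_{\dot H^{1/4}}\le C2^{n/4}\|S\|_2$. By duality, $\|E_n\zeta_i\|_2\le C2^{(n-i)/4}\beta_i$. Young's inequality now shows that
$$c_n=\sum_{i\ge n}E_n\zeta_i-\sum_{i<n}(\zeta_i-E_n\zeta_i)$$
has $\sum\|c_n\|_2^2<\infty$. The fields $\Delta_n'=\zeta_n+c_{n+1}-c_n$ are the increments of the martingale $\sum_iE_n\zeta_i$, and $\sum\|\Delta_n'\|_2^2<\infty$.

For a small constant $c$, put $\Delta_n=(1-E_n)(\Delta'_n1_{\{\|\Delta'_n\|\le c\}})$. These are square-summable martingale differences bounded by $2c$. Also $\int\sum\|\Delta_n-\Delta'_n\|\,du\le(2/c)\sum\|\Delta_n'\|_2^2<\infty$.

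*Step 2: the inverse flow.* For $\varphi\in H^\ell$, $\|\Delta\|\le2c$ and $0\le\lambda\le1$, let
$$Q(\lambda)=\|\varphi\circ(\mathrm{id}-\lambda\Delta)-\lambda\Delta\|_{H^\ell}^2.$$
Expand the derivatives by the chain rule, and change variables by the diffeomorphism $\mathrm{id}-\lambda\Delta$. The derivatives of $\varphi$ then no longer depend on $\lambda$. For $j\le2$, their coefficients and the Jacobian determinant have $j$-th $\lambda$-derivatives of size $O(\|\Delta\|^j)$ uniformly. The terms coming from $\lambda\Delta$ obey the same bounds in $L^2$. Thus $Q'(0)$ is linear in $\Delta$, and
$$|Q''|\le C(1+\|\varphi\|_{H^\ell}^2)\|\Delta\|^2.$$

Define $G_{n_0}=\mathrm{id}$ and $G_{n+1}=G_n\circ(\mathrm{id}-\Delta_n)$, and put $\varphi_n=G_n-\mathrm{id}$. While $\|\varphi_n\|_{H^\ell}\le1$, we obtain
$$E_n\|\varphi_{n+1}\|^2_{H^\ell}\le\|\varphi_n\|^2_{H^\ell}+CE_n\|\Delta_n\|^2.$$
Take $\delta\le1$. By optional stopping and Sobolev embedding, the set in a unit cube where $\sup_n\|\varphi_n\|_{C^1}>\delta$ has measure at most $C\delta^{-2}\sum_{n\ge n_0}\|\Delta_n\|_2^2$. For almost every $u$, some $n_0$ therefore gives $\sup_n\|\varphi_n\|_{C^1}\le\delta$.

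*Step 3: arbitrary paths.* Write $\theta_n$ for the path at time $n\log2$, and put $\vartheta_n=\theta_n+c_n(\theta_n)$. Set
$$\rho_n=\int_{I_n}|\dot\theta-\xi(\theta)|,\qquad \epsilon_n=\int_{I_n}\|\xi_s\|\,ds+\|c_n\|+\|c_{n+1}\|+\|\Delta_n\|.$$
Then $\sum\epsilon_n^2<\infty$ for almost every $u$. The path oscillates by at most $\rho_n+C\epsilon_n$ on $I_n$. Moving the argument of every field to $\theta_n$ gives, for large $n$,
$$|\vartheta_{n+1}-\Delta_n(\vartheta_{n+1})-\vartheta_n|\le2\rho_n+C\epsilon_n^2+C\|\Delta_n-\Delta_n'\|.$$
Twice this quantity bounds $|G_{n+1}(\vartheta_{n+1})-G_n(\vartheta_n)|$. Sum over $n$, and use the oscillation bound on the two incomplete intervals at the ends. This proves the claim with $2\delta+o(1)$ in place of $\delta$, as $s_0\to\infty$. ∎

### C.2 Dynamics inside a cone

**Proposition C.2.** *For $q$-almost every $x\in\Gamma\cap\mathcal R_k$ and all $R,\delta>0$, there is $s_0$ with the following property. Any trajectory with $|y_\tau-x|\le R\varepsilon_\tau$ on $[s,s']\subset[s_0,\infty)$ satisfies*
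$$|z_{s'}-z_s|\le\delta,\qquad\|J_{s,s'}-P-e^{s-s'}P^\perp\|\le\delta.$$

*Proof.* Write $x=\chi(u)$. The symbol $e_s$ denotes a function in $L^1(0,\infty)$ that may depend on $u$ and change between lines. Test functions $\psi$ range over a bounded subset of the Schwartz space. Only finitely many seminorms enter, and the estimates are uniform in $\psi$.

*Step 1: moving the mass onto the graph.* Let $g_r$ be the density of $N(0,r^2I)$ on $\mathbb R^k$, with $g_0$ a Dirac mass. For $x'\in\mathbb R^d$ put $\rho=|x'-\chi(\operatorname{pr}x')|$ and $\beta_{x'}=g_\rho(\cdot-\operatorname{pr}x')$. Define
$$\mu=\int\beta_{x'}\,q(dx'),\qquad a_s(u)=\int_{\rho>0}\frac{\rho}{\rho+\varepsilon}\,\beta_{x'}(u)\,q(dx'),\qquad \Theta(v)=\psi\Big(\frac{\chi(u+\varepsilon v)-x}{\varepsilon}\Big).$$
Both $\Theta$ and $\nabla\Theta$ decay rapidly, uniformly in $u$ and $s$. We claim that
$$\int\sup_\psi\Big|\varepsilon^{-k}\psi\Big(\frac{x'-\chi(u)}\varepsilon\Big)-\int\Theta(v)\Big[\beta_{x'}(u+\varepsilon v)-\frac{\rho\,\beta_{x'}(u)}{\rho+\varepsilon}\Big]dv\Big|\,du\le C\min\Big(\frac\rho\varepsilon,\frac\varepsilon\rho\Big).$$
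For $\rho=0$, the last term in the bracket is omitted and the difference vanishes. For $0<\rho\le\varepsilon$, moving $x'$ to the graph and spreading it by $g_\rho$ each cost $O(\rho/\varepsilon)$, by the mean value theorem. The last term costs the same. For $\rho>\varepsilon$, we have $|x'-\chi(u)|\ge c\rho$, so the first term costs $O(\varepsilon/\rho)$. So does the bracket, because $\|g_\rho(\cdot+\varepsilon v)-g_\rho\|_1\le C\varepsilon|v|/\rho$. This proves the claim. Its right side is integrable against $ds\,q(dx')$.

Next take the Calderón–Zygmund decomposition $\mu=f\,du+\sum_i\mu_i$ at an integer height $\Lambda$. Here $f\in L^1\cap L^\infty$, and $\mu_i$ has zero mass and lives on a cube $Q_i$. We have $\sum\|\mu_i\|\le2$ and $\sum|Q_i|\le1/\Lambda$. Off the cubes, $f$ is the Lebesgue density of $\mu$.

Let $Q_i$ have centre $u_i$ and side $l_i$. For $u\notin3Q_i$, cancellation gives
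$$\int_0^\infty\sup_\psi\Big|\varepsilon^{-k}\int\Theta\Big(\frac{u'-u}\varepsilon\Big)\mu_i(du')\Big|\,ds\le\frac{Cl_i\|\mu_i\|}{|u-u_i|^{k+1}}.$$
The sum over $i$ is integrable off $\bigcup3Q_i$. Almost every $u$ lies off this union for some $\Lambda$. For almost every such $u$,
$$\varepsilon^{-k}\int\psi\Big(\frac{x'-x}\varepsilon\Big)q(dx')=\int\Theta(v)\,\big(f(u+\varepsilon v)-a_s(u)\big)\,dv+O(e_s).\tag{5}$$
The function $a_s(u)$ increases to a finite limit. The quantity $m_s=(f*g_\varepsilon)(u)-a_s(u)$ tends to the Lebesgue density of $\operatorname{pr}_\#(q|_\Gamma)$ at $u$. By (R1), we may assume this density is positive.

*Step 2: linearization.* Put $\bar x_s=(\chi*g_\varepsilon)(u)$ and $L_s=(\nabla\chi*g_\varepsilon)(u)$, and let
$$\tilde f(v)=f(u+\varepsilon v)-(f*g_\varepsilon)(u),\qquad r(v)=\frac{\chi(u+\varepsilon v)-\bar x_s}\varepsilon-L_sv.$$
With $n=k+3$, define
$$\omega_s=\|\langle v\rangle^{-n}\tilde f\|_{H^{-1/2}}+\|\langle v\rangle^{-n}r\|_{H^{1/2}}+|\dot{\bar x}_s|/\varepsilon.$$
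Take Fourier transforms in $u$, and let $\eta$ be $\varepsilon$ times the frequency. Then $\tilde f$ and $r$ arise from $f$ and $|\nabla|\phi$ through the multipliers
$$e^{i\eta\cdot v}-e^{-|\eta|^2/2},\qquad |\eta|^{-1}\big(e^{i\eta\cdot v}-(1+i\eta\cdot v)e^{-|\eta|^2/2}\big).$$
In the respective weighted norms in $v$, both are $O(\min(|\eta|,|\eta|^{-1/2}))$. The multiplier for the third term is $|\eta|e^{-|\eta|^2/2}$. By Plancherel's theorem, $\omega\in L^2(0,\infty)$ for almost every $u$.

Since $|\bar x_s-x|\le C\varepsilon$, we may recentre (5) at $\bar x_s$. Its main term becomes $\int\psi(L_sv+r)(m_s+\tilde f)\,dv$. Expand $\psi$ to first order in $r$. The remainder is $O(\omega_s^2)$, because $\operatorname{pr}(L_sv+\lambda r)=v$ for all $\lambda$ and $m_s+\tilde f$ is bounded. The cross term $\int\nabla\psi(L_sv)\cdot r\,\tilde f\,dv$ is $O(\omega_s^2)$ by the duality of $H^{1/2}$ and $H^{-1/2}$. Hence
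$$\varepsilon^{-k}\int\psi\Big(\frac{x'-\bar x_s}\varepsilon\Big)q(dx')=m_s\int\psi(L_sv)\,dv+\operatorname{lin}_s(\psi;m_s,L_s)+O(e_s),\tag{6}$$
where
$$\operatorname{lin}_s(\psi;m,L)=\int\big(\psi(Lv)\tilde f(v)+m\nabla\psi(Lv)\cdot r(v)\big)dv=O(\omega_s).$$
The parameter $L$ ranges over $d\times k$ matrices with top block $I$.

This linear term integrates $F=(f,\nabla\phi)$ against a Schwartz kernel of mean zero that depends smoothly on the parameters. For the $\tilde f$ term, subtracting $f*g_\varepsilon$ removes the mean of the kernel. The $r$ term integrates $\varepsilon^{-1}\phi(u+\varepsilon v)$ against a Schwartz kernel whose moments of orders zero and one vanish. By Taylor's formula on the Fourier side, such a kernel is the divergence of a Schwartz field of mean zero, and we integrate by parts.

Apply (6) to $\psi=(\cdot-w)^\alpha e^{-|\cdot-w|^2/2}$ for $|\alpha|\le4$ and bounded $w$. For large $s$, the true moments and the flat moments $m_s\int\psi(L_sv)\,dv$ are bounded, and their zeroth entries are bounded below. Their squared difference is therefore $O(e_s)$. Since $\mathcal F$ vanishes at the flat moments, Taylor's formula yields
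$$(b,B)(\bar x_s+\varepsilon w)=(\xi^b_s,\xi^B_s)(w,m_s,L_s)+O(e_s).\tag{7}$$
Here $(\xi^b_s,\xi^B_s)(w,m,L)$ is the derivative of $\mathcal F$ at the flat moments, applied to $\operatorname{lin}_s$. It is locally $O(\omega_s)$-Lipschitz in $w$. After enlarging $\omega$ within $L^2$, we also have $|b|+\|B\|\le\omega_s$ in the cone.

*Step 3: slow variables.* Along the trajectory, put
$$w=(y_\tau-\bar x_\tau)/\varepsilon_\tau,\qquad J=J_{s,\tau},\qquad K=A_\tau J,\qquad N=J-K.$$
By (3),
$$\tfrac d{d\tau}(w-z)=(w-z)+O(\omega),\qquad \dot K=BK+BN,\qquad \dot N=-N-BJ.$$
Both $w$ and $z$ are bounded, by (4). Work up to the first time at which $\|J\|=2$, if there is one. Integrate the first equation backward and the third forward. Young's inequality bounds $w-z$ and $N$ in $L^2$, independently of the interval. Also $N_\tau=e^{s-\tau}P^\perp+o(1)$, uniformly as $s_0\to\infty$.

Let $\theta=(z,K,m,L)$, and consider
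$$\xi_\tau(\theta)=\Big(\xi^b_\tau(z,m,L),\ \xi^B_\tau(z,m,L)K,\ \tfrac d{d\tau}(f*g_{\varepsilon_\tau})(u),\ \dot L_\tau\Big).$$
Multiply it by a smooth cutoff that is compactly supported in $\{m>0\}$ and equals one on the region in use. The result is admissible. Only countably many cutoffs and heights $\Lambda$ are needed, so Lemma C.1 applies to all of them at almost every $u$. By (7),
$$|\dot\theta-\xi(\theta)|\le C\big(e+\dot a+\omega|w-z|+\omega\|N\|\big).$$
By Cauchy–Schwarz, the integral of the right side is $o(1)$ as $s_0\to\infty$. Lemma C.1 gives $z_\tau=z_s+o(1)$ and $K_\tau=A_s+o(1)=P+o(1)$. Thus $J=P+e^{s-\tau}P^\perp+o(1)$. In particular, $\|J\|$ never reaches $2$. ∎

### C.3 Trajectories stay in a cone

**Lemma C.3.** *Almost surely on $\{x_1\in\Gamma\cap\mathcal R_k\}$, both $z_s$ and $|y_s-x_1|/\varepsilon$ are bounded on $[0,\infty)$.*

*Proof.* By (2), we may fix an integer $R$ and assume $\liminf|y_s-x_1|/\varepsilon<R$. Choose $R_1$, depending only on $R$ and $\Gamma$, such that for all $E\subset\Gamma$,
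$$\operatorname{dist}(\operatorname{pr}y,\operatorname{pr}E)\le2R\varepsilon\ \text{ and }\ \operatorname{dist}(y,\Gamma)\le(R+4)\varepsilon\quad\Longrightarrow\quad\operatorname{dist}(y,E)<R_1\varepsilon.$$
Put $R_2=R_1+R+5$. For an integer $n$, let $E$ consist of the $x\in\Gamma\cap\mathcal R_k$ with $|x|\le n$ such that:

1. $(\operatorname{pr}_\#q)(B(\operatorname{pr}x,r))\le nr^k$ for all $r>0$;
2. $\big||z_s(y)|-\operatorname{dist}(y,\Gamma)/\varepsilon\big|\le1$ whenever $s\ge n$ and $|y-x|\le R_2\varepsilon$;
3. Proposition C.2 holds with radius $R_2$, $\delta=1$ and $s_0=n$.

These sets exhaust almost all of $\Gamma\cap\mathcal R_k$, by the maximal theorem, (4) and Proposition C.2. So assume $x_1\in E$.

Let $\delta_s=\operatorname{dist}(\operatorname{pr}y_s,\operatorname{pr}E)/\varepsilon$. Weight the law of $\operatorname{pr}y_s$ by $1+|z_s|$. Since $z_s$ is the conditional mean of $X_0$, the density of this measure at $u$ is at most
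$$C\varepsilon^{-k}\int\langle(u-u')/\varepsilon\rangle^{-k-1}\,\operatorname{pr}_\#q(du').$$
By condition 1, this is bounded within distance $2R\varepsilon$ of $\operatorname{pr}E$. Each $u$ satisfies $R\varepsilon\le\operatorname{dist}(u,\operatorname{pr}E)\le2R\varepsilon$ for a set of times of length at most $\log2$, and $E$ is bounded. Therefore
$$\mathbb E\int_0^\infty(1+|z_s|)\,1_{\{R\le\delta_s\le2R\}}\,ds<\infty.$$
As $|\dot\delta_s|\le\delta_s+|z_s|$, almost surely $\delta_s$ crosses $[R,2R]$ only finitely often. Since $\liminf\delta_s<R$, eventually $\delta_s\le2R$.

Let $\eta_s=\operatorname{dist}(y_s,\Gamma)/\varepsilon$, and choose a late $s$ with $\eta_s<R$. Suppose $\eta$ next reaches $R+4$ at time $s'$. By condition 2, $|z|\le R+5$ on $[s,s']$. Choose $x'\in E$ within $R_1\varepsilon_{s'}$ of $y_{s'}$. Then $|y_\tau-x'|\le R_2\varepsilon_\tau$ on $[s,s']$. Conditions 2 and 3 give
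$$\eta_{s'}\le|z_{s'}|+1\le|z_s|+2\le\eta_s+3<R+3,$$
a contradiction. Hence $|z_\tau|\le R+5$ for all $\tau\ge s$, and integration gives $|y_\tau-x_1|\le(R+5)\varepsilon_\tau$. ∎

### C.4 Completion of the proof

By Lemma C.3 and (4), $A_s\to P$. By Proposition C.2,
$$\sup_{s'\ge s}\|J_{s,s'}-P-e^{s-s'}P^\perp\|\to0\qquad(s\to\infty).\tag{8}$$
In particular, $J_{s,s'}$ is bounded on $0\le s\le s'$. For fixed $s$, the identity $J_{s,s'}=J_{\tau,s'}J_{s,\tau}$ and (8) give
$$\limsup_{s'\to\infty}\|J_{s,s'}-PJ_{s,\tau}\|\to0\qquad(\tau\to\infty).$$
So $J_{s,s'}$ is Cauchy in $s'$, and its limit is $J_s=\lim_\tau PJ_{s,\tau}$. By (8), $J_s\to P$.

It remains to identify $J_s$ as a derivative. Fix $s$. By Egorov's theorem, almost all relevant initial points are covered by countably many measurable sets $S$ with the following properties. The samples lie on $\Gamma$ and have its tangent planes, $|z_\tau|\le R$ for $\tau\ge s$, and the tangential part of $z_\tau$ tends to zero uniformly.

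Fix $y\in S$, and let $y'\in S$ with $\delta=|y'-y|\to0$. By (4), the difference $v_\tau=y'_\tau-y_\tau$ satisfies $\dot v=(A-I)v+O(|v|^2/\varepsilon_\tau)$ while $|v|\le\varepsilon_\tau$. Fix a large $H$, and define $s'$ by $\varepsilon_{s'}=H\delta$. Variation of constants and a continuity argument give $|v|=O(\delta)$ on $[s,s']$ and
$$v_{s'}=J_{s,s'}(y'-y)+O(\delta/H).$$
After time $s'$, each trajectory moves by $O(H\delta)$, and by $o(H\delta)$ in the directions of $P$. Both samples lie on the $C^1$ graph, so $P^\perp(x_1'-x_1)=o(H\delta)$. Thus
$$x_1'-x_1=PJ_{s,s'}(y'-y)+O(\delta/H)+o(H\delta).$$
Let $\delta\to0$ and then $H\to\infty$. This shows that $J_s$ is the derivative along $S$, and hence the approximate derivative at density points of $S$. The statement passes to all other $s$ through the smooth flow. ∎

## D Proof of Theorem 4.1(ii)

### D.1 The greedy Jacobian tends to a projection

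**Lemma D.1.** *Suppose the gap tends to zero along a trajectory. Then $A_s$ converges to an orthogonal projection $P$. With $k=\operatorname{rank}P$, the quantity $\varepsilon^{d-k}p_s(y_s)$ is bounded on $[0,\infty)$.*

*Proof.* Since the gap is eventually finite, $J_{0,s_n}$ converges along some sequence $s_n\to\infty$. So $J_s=\lim_nJ_{s,s_n}$ exists for every $s$. It solves $\dot J=J(I-A)$, and $\delta_s=\|J_s-A_s\|\to0$. Its range $V$ does not depend on $s$. Let $P$ be the projection onto $V$, and $k=\dim V$. If $k=0$, the claims follow from (1).

Otherwise, let $\lambda$ be the largest or the smallest nonzero singular value of $J_s$, with unit right singular vector $w$. For almost every $s$,
$$\dot\lambda=\lambda(1-w^\top Aw).$$
For the smallest, $w^\top Aw\le|Aw|\le\lambda+\delta_s$, so $\liminf\lambda\ge1$. For the largest, $0\preceq A\preceq(\lambda+\delta_s)I$ gives
$$w^\top Aw\ge\frac{|Aw|^2}{\lambda+\delta_s}\ge\lambda-3\delta_s,$$
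so $\limsup\lambda\le1$. Therefore $JJ^\top\to P$. It follows that $A^2\to P$, and so $A\to P$.

Let $\Pi_s$ project onto the row space of $J_s$. By (1),
$$\tfrac d{ds}\,\tfrac12\log\det\big(JJ^\top|_V\big)=k-\operatorname{tr}(A\Pi_s)\ge k-\operatorname{tr}A=\tfrac d{ds}\log\big(\varepsilon^{d-k}p_s(y_s)\big).$$
The determinant tends to one, which proves the bound. ∎

Suppose now that (ii) fails. By Lemma D.1 and Egorov's theorem, there is a set of trajectories of positive probability, which we call *good*, with these properties:

- their samples lie outside $\mathcal R$;
- $A_s\to P$ uniformly, where $P$ has a fixed rank $k$ and $\|P-P_0\|\le1/4$ for a fixed rank-$k$ projection $P_0$;
- $\varepsilon^{d-k}p_s(y_s)$ is uniformly bounded on $[0,\infty)$.

Let $q'(\cdot)=\mathbb P(\text{good},\,x_1\in\cdot)$, so that $q'\le q$. By differentiation of measures, there are a compact set $E\subset\mathcal R^c$ with $q(E)>0$ and constants $c,r_0>0$ such that
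$$q'(B(x,r))\ge c\,q(B(x,r))\qquad(x\in E,\ r\le r_0).\tag{9}$$
We will contradict (R2).

### D.2 Blow-ups are Gaussian

Let $\pi_{y,\varepsilon}$ be the posterior law of $(X_1-y)/\varepsilon$. We use the vague topology on sub-probability measures, which is compact and metrizable.

**Lemma D.2.** *Suppose $\varepsilon_n\to0$, $\operatorname{dist}(y_n,E)\le\varepsilon_n$, and $\pi_{y_n,\varepsilon_n}\to\pi\ne0$. Then $\pi=N(a,P)$ for a rank-$k$ projection $P$ with $\|P-P_0\|\le1/4$, and $\mathcal Z(y_n,\varepsilon_n)=O(\varepsilon_n^k)$. Moreover, if $v_n\to v$ and $\lambda_n\to\lambda>0$, then*
$$\pi_{y_n+\varepsilon_nv_n,\ \lambda_n\varepsilon_n}\to N\big(\lambda Pa+\lambda^{-1}P^\perp(a-v),\,P\big).\tag{10}$$

*Proof.* It suffices to prove this along a subsequence of any given subsequence. Put $\mathcal Z_n=\mathcal Z(y_n,\varepsilon_n)$, $\nu_n=e^{|v|^2/2}\pi_{y_n,\varepsilon_n}$ and $\nu=e^{|v|^2/2}\pi$. Thus $\nu_n$ is the rescaling of $q$ about $y_n$, divided by $\mathcal Z_n$.

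Let $p^n_\lambda=\nu_n*N(0,\lambda^2I)$. At noise $\lambda\varepsilon_n$, the rescaled trajectories $w=(y-y_n)/\varepsilon_n$ have density $\mathcal Z_np^n_\lambda$ and solve $dw/d\lambda=-\lambda\nabla\log p^n_\lambda(w)$. For $\lambda<1$, the functions $p^n_\lambda$ converge locally smoothly to $p^\nu_\lambda=\nu*N(0,\lambda^2I)$.

*Step 1: good trajectories pass nearby.* Choose a ball $B_r$ about the origin with $\nu(B_r)>0$. By (9), for large $n$ the good trajectories ending in $B_{r+2}$ have probability at least $c_1\mathcal Z_n$.

For $\lambda_0\le1/2$, the expected length travelled inside $B_{r+3}$ during $0<\lambda\le\lambda_0$ is
$$\mathcal Z_n\int_0^{\lambda_0}\!\int_{B_{r+3}}\lambda|\nabla p^n_\lambda|\,dw\,d\lambda\le C\lambda_0\mathcal Z_n\int e^{-|v|^2/2}d\nu_n=C\lambda_0\mathcal Z_n.$$
Fix $\lambda_0$ with $C\lambda_0\le c_1/2$. By Markov's inequality, good trajectories of probability at least $c_1\mathcal Z_n/2$ are in $B_{r+3}$ at level $\lambda_0$. Since $p^n_{\lambda_0}$ is bounded there, their positions form a set $S_n$ whose Lebesgue measure is bounded below. Hence $S=\limsup S_n$ has positive measure.

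*Step 2: rigidity.* At each point of $S$, the matrix $I+\lambda_0^2\nabla^2\log p^\nu_{\lambda_0}$ is a rank-$k$ projection within $1/4$ of $P_0$. It is a multiple of a posterior covariance, so its range is the direction space of the affine hull of $\operatorname{supp}\nu$. It is therefore a single projection $P$ on $S$, and everywhere by analyticity.

It follows that the log-Laplace transform of $e^{-|v|^2/2\lambda_0^2}\nu$ is quadratic with Hessian $\lambda_0^2P$. For some $a$, with $V=\operatorname{ran}P$, this gives
$$\nu=\text{const}\cdot e^{Pa\cdot v}\,\mathcal H^k|_{a+V}.\tag{11}$$

*Step 3: no mass escapes.* Along a subsequence, choose good trajectories $w^n$ passing through one point of $S$ at level $\lambda_0$. The values $p^n_{\lambda_0}(w^n_{\lambda_0})$ have a positive limit and are at most $C\varepsilon_n^k/\mathcal Z_n$. Hence $\mathcal Z_n=O(\varepsilon_n^k)$.

Let $\lambda_*\ge1$ be the supremum of the $\lambda$ with $\sup_n\int e^{-|v|^2/2\lambda^2}d\nu_n<\infty$, and suppose it is finite. Below $\lambda_*$ the vector fields converge locally smoothly, so $w^n$ converges locally uniformly to a trajectory of $\nu$. By (11), that trajectory solves an affine equation. It is bounded on $[\lambda_0,\lambda_*]$, say by $R-2$.

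On $[\lambda_0,\lambda_*+1]$, the matrices $A$ are bounded along $w^n$. So (1) gives $p^n_\lambda(w^n_\lambda)\le C$ there. While $|w^n_\lambda|\le R$, the posterior mass of $B_r$ is consequently bounded below. The posterior variance is bounded, so Chebyshev's inequality bounds the posterior mean, and hence the speed of $w^n$.

Starting just below $\lambda_*$, we conclude that $|w^n_\lambda|\le R$ up to some level $\lambda_1>\lambda_*$, for all large $n$. The bound on $p^n_{\lambda_1}(w^n_{\lambda_1})$ then contradicts the definition of $\lambda_*$.

Thus $\lambda_*=\infty$, and $\nu_n\to\nu$ against every continuous function with Gaussian decay. Together with (11), this gives $\pi=N(a,P)$ and (10). ∎

### D.3 The exponential factor is constant

**Lemma D.3.** *For $q$-almost every $x\in E$, every nonzero limit $N(a,P)$ of $\pi_{x,\varepsilon}$ as $\varepsilon\to0$ has $Pa=0$.*

*Proof.* Assume $k\ge1$ and fix an integer $H$. Let $\mathcal K$ be the compact set of laws $N(a,P)$, with $P$ a rank-$k$ projection, such that $1\le|Pa|\le2$ and $|P^\perp a|\le H$. Choose an open set $U\supset\mathcal K$ such that $0\notin\overline U$ and every $N(a,P)\in\overline U$ has $1/2<|Pa|<4$ and $|P^\perp a|<H+1$.

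Choose $R\ge H+3$ with $2e^{1-R/2}(4R+1)^d\le1/4$. Define
$$\begin{aligned}T_j&=\{y:\operatorname{dist}(y,E)\le2^{-j},\ \pi_{y,2^{-j}}\in U\},\\ W_j&=\{y:2^{-j-1}<\operatorname{dist}(y,E)\le(2R+1)2^{-j}\},\\ T_j^+&=T_{j-1}\cup T_j\cup T_{j+1}\cup W_j.\end{aligned}$$
We claim that for large $j$ and all $y\in T_j$,
$$q\big(\overline B(y,2^{-j})\big)\le2e^{1-R/2}\,q\big(T_j^+\cap B(y,2R\,2^{-j})\big).\tag{12}$$

Otherwise, take counterexamples $(y_n,\varepsilon_n=2^{-j_n})$ with $j_n\to\infty$ and convergent posteriors, and apply Lemma D.2. Let $\Sigma\subset B_{2R}$ be the closed unit disc in $a+V$ centred at $P^\perp a+R\,Pa/|Pa|$. By (11), $\nu(\Sigma)>0$ and $\nu(\overline B_1)\le e^{1-R/2}\nu(\Sigma)$.

Choose $\lambda\in\{1/2,1,2\}$ with $1\le\lambda|Pa|\le2$. For $v\in\Sigma$, the limit in (10) lies in $\mathcal K$. So there is an open set $O$ with $\Sigma\subset O\subset B_{2R}$ such that $\pi_{y_n+\varepsilon_nv,\lambda\varepsilon_n}\in U$ for all $v\in O$ and large $n$.

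Each such point $y_n+\varepsilon_nv$ is either within $\lambda\varepsilon_n$ of $E$ or lies in $W_{j_n}$. In both cases it belongs to $T^+_{j_n}$. Since $\liminf\nu_n(O)\ge\nu(\Sigma)$ and $\limsup\nu_n(\overline B_1)\le\nu(\overline B_1)$, inequality (12) holds for large $n$. This proves the claim.

Sum (12) over a maximal $2^{-j}$-separated subset of $T_j$. The large balls overlap at most $(4R+1)^d$ times, so
$$q(T_j)\le\tfrac14\big(q(T_{j-1})+q(T_j)+q(T_{j+1})+q(W_j)\big).$$
The sets $W_j$ have bounded overlap. Summing over finite ranges of $j$ gives $\sum_jq(T_j)<\infty$. Almost every $x$ therefore lies in only finitely many $T_j$, for every $H$.

Suppose such an $x$ has a limit with $Pa\ne0$ along $\varepsilon_n$. Choose $\lambda_n$ such that $\lambda_n\varepsilon_n$ is a power of two and $1\le\lambda_n|Pa|\le2$. By (10), $x$ lies in infinitely many $T_j$ once $H$ is large. This is a contradiction. ∎

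### D.4 Completion of the proof

Let $\varrho(\pi)=2^{k/2}\int e^{-|v|^2/2}d\pi$. This function is vaguely continuous, and
$$\varrho(N(a,P))=e^{-|Pa|^2/4-|P^\perp a|^2/2},\qquad\varrho(\pi_{x,\varepsilon})=2^{k/2}\,\frac{\mathcal Z(x,\varepsilon/\sqrt2)}{\mathcal Z(x,\varepsilon)}.$$
Put $\varrho_j(x)=\varrho(\pi_{x,2^{-j}})$. We show that $\varrho_j(x)\to1$ for almost every $x\in E$.

For $q$-almost every $x$ we have $\liminf_{\varepsilon\to0}\varepsilon^{-d}q(B(x,\varepsilon))>0$. The ratio above then cannot tend to zero, so some limit $N(a,P)$ is nonzero. By Lemma D.3, $Pa=0$. Applying (10) with large $\lambda$ gives $\limsup_j\varrho_j(x)=1$.

Suppose $\liminf_j\varrho_j(x)<c<1$. Then $\varrho_j(x)<c\le\varrho_{j+1}(x)$ infinitely often. Take a limit $N(a,P)$ at the scales $2^{-j-1}$. Lemma D.3 and (10) give $e^{-|a|^2/8}\le c\le e^{-|a|^2/2}$, which is impossible.

By Egorov's theorem, $\varrho_j\to1$ uniformly on a set $E'\subset E$ with $q(E')>0$. Take distinct points $x_n,x_n'\in E'$ whose distance tends to zero. Let $\varepsilon_n$ be a power of two with $1\le|x_n'-x_n|/\varepsilon_n\le2$. Along a subsequence, $(x_n'-x_n)/\varepsilon_n\to v$ and $\pi_{x_n,\varepsilon_n}\to N(0,P)$. By (10), $\pi_{x_n',\varepsilon_n}\to N(-P^\perp v,P)$. This limit also has $\varrho=1$, so $P^\perp v=0$ and $|P_0v|\ge\frac34|v|$.

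It follows that $|P_0(x-x')|\ge\frac12|x-x'|$ for all sufficiently close $x,x'\in E'$. So $E'$ is covered by countably many $k$-dimensional Lipschitz graphs. Lemma D.2 also gives $\mathcal Z(x,2^{-j})=O(2^{-jk})$ on $E'$. The upper $k$-density of $q$ is thus finite there, which implies $q|_{E'}\ll\mathcal H^k$ (Mattila, 1995, Theorem 6.9).

Hence $q|_{E'}$ is $k$-rectifiable. By (R2), almost all of $E'$ lies in $\mathcal R$, contradicting $E\subset\mathcal R^c$. ∎

## E Smooth data and schemes beyond Euler

### E.1 Proof of Proposition 4.2

Let $U$ be a small tube around the manifold, $\Pi$ the nearest-point projection, and $\rho(y)=|y-\Pi(y)|$. For $y\in\overline U$, the function $x\mapsto|y-x|^2-\rho(y)^2$ on the manifold has a unique minimum, which is nondegenerate and equal to zero. By the Morse lemma with parameters, $\varepsilon^{-k}e^{\rho^2/2\varepsilon^2}\mathcal Z(y,\varepsilon)$ is locally a Gaussian average of a smooth function, plus an exponentially small term. Its logarithm is therefore bounded in $C^2(U)$ as $\varepsilon\to0$. Tweedie's formula gives
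$$D_s=\Pi+\varepsilon^2G_s,\qquad\|G_s\|_{C^1(U)}\le C.$$

Along trajectories, $\dot\rho\le-\rho+C\varepsilon^2$. For large $s$ the tube is thus invariant, and $\int_s^\infty\rho\,d\tau\le C$. Since $\|\nabla\Pi\|\le1+C\rho$, Grönwall's inequality bounds $J_{s,s'}$ uniformly.

As $\nabla\Pi(y)(y-\Pi(y))=0$, we have
$$\tfrac d{d\tau}\Pi(y_\tau)=\varepsilon_\tau^2(\nabla\Pi\,G_\tau)(y_\tau),\qquad\tfrac d{d\tau}\big(y_\tau-\Pi(y_\tau)\big)=-\big(y_\tau-\Pi(y_\tau)\big)+O(\varepsilon_\tau^2).$$
The first right side and the last error are $O(\varepsilon_\tau^2)$ in $C^1$ as functions of the initial point. Integrating, the flow from time $s$ converges in $C^1(U)$ to $\Pi+O(\varepsilon_s^2)$. This proves the upper bound.

For the uniform law on the circle, the terminal map is $y/|y|$ by symmetry. The denoiser is $D_s(y)=(I_1/I_0)(|y|/\varepsilon^2)\,y/|y|$, where $I_0,I_1$ are modified Bessel functions. Since $(I_1/I_0)(r)=1-1/(2r)+O(r^{-2})$, both the values and the tangential derivatives differ by $\varepsilon^2/2+O(\varepsilon^4)$ at $|y|=1$. ∎

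### E.2 Proof of Proposition 5.1

(a) Rescale by $w=(y-x_1)/\varepsilon$, which stays bounded by Lemma C.3. By (4), the field at stage $i$ converges locally in $C^1$ to $P^\perp w/(1-c_i)$. For these limiting fields, induction shows that stage $i$ is at $w-c_iP^\perp w$ and has slope $P^\perp w$. The output is $Pw$, so the Jacobian tends to $P$.

(b) Freedman and Pitman (1990) construct a singular probability measure $q$ on $[0,1]$ with the following property. Its normalized restriction to an interval, mapped affinely onto $[0,1]$, converges weakly to the uniform law as the length of the interval tends to zero.

At each interior point, $q$ is therefore doubling and its normalized blow-ups converge to Lebesgue measure. Doubling controls the Gaussian tails, so (4) holds with $P=1$. By the argument in (a), the Jacobian of every scheme at $X_1+\varepsilon X_0$ tends to $1$ almost surely. Since $y_s$ has the same law, convergence in probability follows.

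The terminal map is monotone, hence differentiable almost everywhere, and it pushes a positive bounded density to $q$. A positive derivative at a point with image $x$ would give $q(B(x,r))=O(r)$. For a singular measure this fails at $q$-almost every $x$. The derivative therefore vanishes almost everywhere. ∎

## F Limitations

The results concern exact models at low noise. They say nothing about learning error or about guidance early in sampling. Theorem 4.1 gives no rate in case (i) and no quantitative lower bound in case (ii). It compares the gradients along typical trajectories of the unguided flow, and strong guidance may leave this set. Proposition 4.2 holds on a whole neighbourhood of the data, but requires smoothness.
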